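\documentclass{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EXP}{\mathbf{E}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\begin{document}

\title[Counting Turns on Dual Cyclic 4-Polytopes]
{Counting Turns: A Short Analysis of\\ Random Edge on Dual Cyclic 4-Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of Gillmann's theorem that the random edge
  simplex algorithm takes $O(n)$ expected steps on every acyclic unique
  sink orientation of a dual cyclic 4-polytope with $n$ facets. Every
  directed path unfolds to a walk in the square lattice with at most
  $10n$ turns, while random edge turns with probability at least
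  $\frac12$ at all but $n$ vertices. This gives the bound $21n$. The
  method also applies to products of two polygons.
\end{abstract}

\maketitle

\section{Introduction}
\label{sect:intro}

A linear program asks for the lowest point of a polyhedron given by $n$
inequalities in $\R^d$. The \emph{simplex algorithm} looks for this
point by descending along edges, and a \emph{pivot rule} tells it which
edge to take. Klee and Minty \cite{KM72} showed in 1972 that Dantzig's
rule can need exponentially many steps. Random choices can help: Kalai
\cite{Kalai92} and Matou\v{s}ek, Sharir, and Welzl \cite{MSW96} obtained
sub-exponential bounds for the random facet rule. Such bounds use very
little geometry. They hold for \emph{acyclic unique sink orientations
(AUSOs)}, a combinatorial model of objective functions that goes back to
Kalai \cite{Kalai88} and Williamson Hoke \cite{WH88}.

\paragraph{Random Edge}
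The \emph{random edge} rule leaves the current vertex along a uniformly
chosen outgoing edge. In high dimension it can be slow. Super-polynomial
lower bounds are due to Matou\v{s}ek and Szab\'o \cite{MS06} and Hansen
and Zwick \cite{HZ16} for AUSOs of cubes, and to Friedmann, Hansen, and
Zwick \cite{FHZ11} for linear programs. Good upper bounds are known in
special cases, among them Klee--Minty cubes \cite{GHZ98} and
$d$-polytopes with $d+2$ facets \cite{Getal03}.

\paragraph{4-polytopes}
In dimension three the number of vertices is linear in $n$, so only the
constant factor is in question; see Kaibel, Mechtel, Sharir, and Ziegler
\cite{KMSZ05}. In dimension four a monotone path can have $n(n-3)/2$
vertices, as Pfeifle \cite{Pfeifle05} showed. This is also the number of
vertices of the dual cyclic 4-polytope. For that polytope Gillmann
\cite{Gillmann06} proved in 2006 that random edge takes $O(n)$ expected
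steps on every AUSO, and he gave AUSOs on which random facet takes
$\Omega(n^2)$ steps.

His proof of the upper bound is the only one we know of. It constructs
cycles through the sources and through the sinks of the large 2-faces,
uses them to divide the vertices into twelve classes, and finds a
measure of progress on each class. Most of the work lies in verifying
these measures, by a long case analysis based on the Jordan Curve
Theorem.

\subsection{Results}

We give a short proof of Gillmann's theorem, with an explicit constant.

\begin{theorem} \label{thm:main}
  Let $P$ be a polytope of the combinatorial type of the dual cyclic
  4-polytope with $n\ge5$ facets. For every AUSO of $P$ and every
  starting vertex, the expected number of steps that random edge takes
  to reach the global sink is at most $21n$.
\end{theorem}

The only outside result in the proof is Gale's description of the
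vertices of $P$. Section~\ref{sect:prelims} translates the problem to
the square lattice, and Section~\ref{sect:analysis} solves it there.
Section~\ref{sect:rem} treats products of two polygons and adds a tail
bound. The proof runs as follows.

\paragraph{Counting Turns}
At each vertex of $P$ two large 2-faces cross, like a row and a column
of a grid. A path either goes straight on or turns. Random edge turns
with probability at least $\frac12$, except at the sinks of these $n$
faces. So it is enough to prove a deterministic statement: \emph{every}
directed path, however long, has $O(n)$ turns. This reduction removes
the need for measures of progress.

\paragraph{Why There Are Few Turns}
We unfold the path into $\Z^2$ and cut it at two heights. The upper part
stays in an $n\times n$ square and never steps towards a point it has
visited. Such a walk can turn only when it enlarges its bounding box.
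The lower part is a walk of the same kind, read backwards. The middle
part uses only two directions and is short.

\paragraph{Ideas from Earlier Work}
From \cite{Gillmann06} we take the use of the large 2-faces as
coordinates, and the plan of a division into three sets $Q$, $R$, $S$,
of which $Q$ and $S$ are exchanged by reversing the orientation. Our
sets are defined differently, but the constancy of directions in
Lemma~\ref{lem:R} is a version of the sign argument in
\cite[Section~3.2]{Gillmann06}. Walks that never step towards their past
are known as \emph{prudent walks}. They were studied by Pr\'ea, Duchi,
and Bousquet-M\'elou, among others; see \cite{BM10} and the references
there. Lemma~\ref{lem:prudent} is their standard decomposition at
inflating steps \cite[Section~2]{BM10}. Both lemmas are proved in full
below.

\subsection{Notation}

A \emph{walk} is a sequence $z_0,\ldots,z_k$ in $\Z^2$ whose
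\emph{steps} $z_{t+1}-z_t$ are unit vectors. It has a \emph{turn} at
$z_t$, where $0<t<k$, if one of the two steps at $z_t$ is horizontal and
the other is vertical. \emph{Row} $y$ is $\Z\times\{y\}$ and
\emph{column} $x$ is $\{x\}\times\Z$. A \emph{ladder} is the set of all
lattice edges between two consecutive rows, or between two consecutive
columns. These edges are its \emph{rungs}.

\section{Preliminaries}
\label{sect:prelims}

\subsection{Unfolding Dual Cyclic Polytopes}

The polytope $P$ is simple. By Gale's evenness condition
\cite[Theorem~0.7]{Ziegler95}, its facets can be labelled $f_i$,
$i\in\Z/n\Z$, so that four facets meet in a vertex exactly when their
labels form two disjoint pairs $\{x,x+1\}$ and $\{y,y+1\}$. We name each
vertex by its set of four labels. Two vertices are adjacent if they
share three labels.

The \emph{large 2-faces} are the polygons $F_i:=f_i\cap f_{i+1}$. Thus
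the vertices of $P$ are the intersections $F_x\cap F_y$ with
$x-y\not\equiv0,\pm1$; all congruences are modulo $n$. The intersection
$F_i\cap F_{i+1}$ is the edge joining $\{i-1,i,i+1,i+2\}$ to
$\{i,i+1,i+2,i+3\}$. Let $G$ be the graph of $P$ with these $n$ edges
subdivided at their midpoints. Define a map $p$ from $\Z^2$ to the nodes
of $G$ by
\[
  p(x,y):=\begin{cases}
    \text{the vertex } F_x\cap F_y
      & \text{if } x-y\not\equiv 0,\pm1,\\
    \text{the midpoint of } F_x\cap F_y
      & \text{if } x-y\equiv\pm1,\\
    \text{the vertex } F_{y-1}\cap F_{y+1}
      & \text{if } x\equiv y.
  \end{cases}
\]
It satisfies $p(x,y)=p(y,x)=p(x+n,y)$; see Figure~\ref{fig:p}. We call
$(x,y)$ \emph{off-diagonal} if $x\not\equiv y$.

\begin{figure}[ht]
\[
\begin{array}{c|cccccc}
 y=5 & 015  & 0125 & 0235 & 0345 & 045  & 0145\\
 y=4 & 0145 & 1245 & 2345 & 345  & 0345 & 045 \\
 y=3 & 0134 & 1234 & 234  & 2345 & 345  & 0345\\
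 y=2 & 0123 & 123  & 1234 & 234  & 2345 & 0235\\
 y=1 & 012  & 0123 & 123  & 1234 & 1245 & 0125\\
 y=0 & 0125 & 012  & 0123 & 0134 & 0145 & 015 \\ \hline
     & x=0  & x=1  & x=2  & x=3  & x=4  & x=5
\end{array}
\]
\caption{One period of $p$ for $n=6$. Each node is named by the facets
  containing it, so the triples are midpoints.}
\label{fig:p}
\end{figure}

\begin{lemma} \label{lem:unfold}
  \textup{(i)} The nodes of $G$ on the boundary of $F_y$ are, in cyclic
  order, $p(y,y),\,p(y+1,y),\ldots,p(y+n-1,y)$.

  \textup{(ii)} If $z$ is off-diagonal, then $p$ maps the off-diagonal
  lattice neighbors of $z$ bijectively onto the neighbors of $p(z)$ in
  $G$.
\end{lemma}

\begin{proof}
  (i) In a vertex of $F_y$ the labels $y$ and $y+1$ are either paired
  with $y-1$ and $y+2$, or with each other. So the vertices of $F_y$ are
  \[
    p(y,y),\quad p(y+2,y),\quad p(y+3,y),\quad\ldots,\quad p(y+n-2,y).
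  \]
  Cyclically consecutive vertices in this list share three labels. The
  subdivided edges of $F_y$ are $F_y\cap F_{y+1}$, which joins the first
  vertex to the second, and $F_{y-1}\cap F_y$, which joins the last to
  the first. Their midpoints are $p(y+1,y)$ and $p(y+n-1,y)$.

  (ii) Let $z=(x,y)$. If $p(z)$ is a vertex, all four neighbors of $z$
  are off-diagonal. By (i), the horizontal steps from $z$ follow the two
  edges of $F_y$ at $p(z)$, and the vertical steps follow the two edges
  of $F_x$. As the two faces meet only in $p(z)$, these are the four
  edges of $P$ at $p(z)$. If $p(z)$ is a midpoint, we may assume
  $z=(y+1,y)$. Its off-diagonal neighbors are $(y+1,y-1)$ and $(y+2,y)$,
  and they are mapped to the two ends of $F_y\cap F_{y+1}$.
\end{proof}

Every node of $G$ is the image of an off-diagonal point. By (ii), every
path in $P$, regarded as a path in $G$, is therefore the image of a walk
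through off-diagonal points. We call this walk a \emph{lift} of the
path. If the path enters a vertex $F_x\cap F_y$ along one of the two
faces and leaves along the other, then its lift has a turn there.

\subsection{AUSOs and Height Functions}

An orientation of the graph of a polytope is an \emph{AUSO} if it has no
directed cycle and induces exactly one sink on each nonempty face.

\begin{definition} \label{def:height}
  A \emph{height function} is a map $h:\Z^2\to\R$ with
  \[
    h(x,y)=h(y,x)=h(x+n,y)
  \]
  such that, for each $y$, the function $x\mapsto h(x,y)$ on the cycle
  $\Z/n\Z$ is injective and has only one local minimum. A walk is
  \emph{descending} if $h$ strictly decreases at each step.
\end{definition}

An AUSO of $P$ yields a height function. Indeed, subdividing arcs
creates neither directed cycles nor sinks. Number the nodes of $G$ by
distinct reals that decrease along the arcs, and let $h(z)$ be the
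number of $p(z)$. By Lemma~\ref{lem:unfold}(i), the only local minimum
in a period of row $y$ is at the sink of $F_y$. Lifts of directed paths
are descending walks.

Along a row or column, a height function falls monotonically from its
maximum to its minimum and then rises monotonically back. In particular
$-h$ is again a height function, and the following holds for every point
$z$ and unit vector $e$.
\begin{enumerate}
\item[(U)] If $h(z+e)<h(z)$, then in the sequence
  $z+e,\,z+2e,\ldots,z+(n-1)e$ all points lower than $z$ come before all
  points higher than $z$.
\end{enumerate}

\subsection{Prudent Walks}

A walk is \emph{prudent} if, whenever it steps from $z$ to $z+e$, it has
not previously visited any of the points $z+je$ with $j\ge1$.

\begin{lemma} \label{lem:prudent}
  A prudent walk that meets $r$ rows and $c$ columns has at most
  $2(r+c-2)$ turns.
\end{lemma}

\begin{proof}
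  Call a step \emph{inflating} if it enters a row or column not visited
  before. There are $r+c-2$ such steps, and the first step is one of
  them. Consider an inflating step, say upwards. It enters a new top
  row, and every column met so far contains a visited point below that
  row. Until the next inflating step, the walk can neither go down, by
  prudence, nor go up, since that would be inflating. So all steps in
  between are horizontal. Hence at each turn at least one of the two
  steps is inflating. Each step belongs to at most two turns.
\end{proof}

\section{Runtime Analysis}
\label{sect:analysis}

Fix a height function $h$. Let $a$ be the largest number such that every
ladder has a rung with both ends of height at least $a$. Let $b$ be the
smallest number such that every ladder has a rung with both ends of
height at most $b$. These numbers exist because $h$ takes finitely many
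values. Define three subsets of $\Z^2$:
\[
  Q:=\{z: h(z)>a\},\qquad
  R:=\{z: b<h(z)<a\},\qquad
  S:=\{z: h(z)<b\}.
\]
We do not need $b<a$. It does no harm if $R$ is empty or if $Q$ and $S$
overlap.

\subsection{\boldmath Walks in the Sets $Q$ and $S$}

\begin{lemma} \label{lem:Q}
  A descending walk contained in $Q$, or contained in $S$, has at most
  $4(n-1)$ turns.
\end{lemma}

\begin{proof}
  Replacing $h$ by $-h$ and reversing the walk exchanges the two cases,
  so let the walk lie in $Q$. By the maximality of $a$, there is a
  ladder in which every rung has an end outside $Q$. The same holds for
  its mirror image under $(x,y)\mapsto(y,x)$, and for the translates of
  both by $n\Z^2$. These ladders cut $\Z^2$ into blocks of $n\times n$
  points, and the walk stays in one block. By Lemma~\ref{lem:prudent} it
  remains to show that the walk is prudent.

  Suppose it steps from $z$ to $z+e$ after having visited $z+je$, where
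  $j\ge1$. Follow this ray to the rung by which it leaves the block.
  That rung has an end $z+\ell e\notin Q$, and $j\le\ell\le n$. Since
  $z+je$ and $z+ne$ belong to $Q$, in fact $j<\ell<n$. But $z+je$ is
  higher than $z$, as it was visited earlier, and $z+\ell e$ is lower
  than $z$. This contradicts (U).
\end{proof}

\subsection{\boldmath Walks in the Set $R$}

\begin{lemma} \label{lem:R}
  A descending walk contained in $R$ has at most $2(n-1)$ steps.
\end{lemma}

\begin{proof}
  Every row and every column contains a point of height at least $a$ and
  a point of height at most $b$. So a point $z\in R$ is neither highest
  nor lowest in its row or in its column. Hence there are a unique
  horizontal unit vector $u=u(z)$ and a unique vertical unit vector
  $w=w(z)$ with
  \begin{equation} \label{eq:directions}
    h(z-u)>h(z)>h(z+u),\qquad h(z-w)>h(z)>h(z+w).
  \end{equation}

  We claim that adjacent points $z,z'\in R$ have the same two vectors.
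  By symmetry it suffices to consider $u$. If $z$ and $z'$ lie in one
  row, then $u(z)$ and $u(z')$ both equal the step from the higher of
  the two points to the lower. Otherwise $zz'$ is a rung of the ladder
  between two rows. View this ladder as cyclic, modulo $n$, and choose
  in it a high rung, with both heights at least $a$, and a low rung,
  with both heights at most $b$. The three rungs are distinct. Starting
  from $zz'$, exactly one of the two horizontal directions reaches the
  low rung before the high one. By (U), applied in each of the two rows,
  this direction is both $u(z)$ and $u(z')$. The claim follows.

  Thus $u$ and $w$ are constant along a descending walk in $R$, and each
  step equals $u$ or $w$. Suppose that $z$, $z+w$, $z+w+u$ are
  consecutive points of the walk. Then \eqref{eq:directions}, applied at
  $z$ and at $z+w+u$, gives
  \[
    h(z)>h(z+u)>h(z+w+u).
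  \]
  So $z+u\in R$, and exchanging the two steps gives another descending
  walk in $R$. By repeating this we can put all steps $u$ before all
  steps $w$. Since $h$ has period $n$, there are at most $n-1$ steps of
  each kind.
\end{proof}

\subsection{Proof of the Main Theorem}

The two lemmas combine to the deterministic bound.

\begin{proposition} \label{prop:turns}
  Every descending walk has fewer than $10n$ turns.
\end{proposition}

\begin{proof}
  The points of the walk in each of $Q$, $R$, and $S$ are consecutive. A
  turn at $z_t$ is a turn of one of these three subwalks unless the
  interval $[h(z_{t+1}),h(z_{t-1})]$ contains $a$ or $b$. That happens
  for at most six values of $t$. By Lemmas~\ref{lem:Q} and~\ref{lem:R},
  the number of turns is at most $2\cdot4(n-1)+2(n-1)+6<10n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $v_0,\ldots,v_T$ be the path taken by random edge. Call a time $t$
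  with $1\le t\le T$ a \emph{trial} if $v_t$ is not the sink of any
  large 2-face, and let $N$ be the number of trials. No vertex is
  visited twice, so $T\le N+n$.

  Condition on the path up to a trial $t$. Write $v_t=F_x\cap F_y$,
  where the path has arrived along an edge of $F_y$. Then $v_t$ has at
  most one outgoing edge in $F_y$. It has at least one in $F_x$, because
  it is not the sink of $F_x$. So with probability at least $\frac12$
  the path leaves along $F_x$, and then its lift turns. Summing over $t$
  shows that the expected number of turns of the lift is at least
  $\EXP[N]/2$. By Proposition~\ref{prop:turns} we get $\EXP[N]\le20n$,
  and hence $\EXP[T]\le21n$.
\end{proof}

\section{Remarks}
\label{sect:rem}

\subsection{Products of Two Polygons}

Gillmann \cite[Section~4.1]{Gillmann06} points out that his method gives
the bound $O(m+n)$ for AUSOs of the product of an $m$-gon and an
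$n$-gon. Counting turns does so too. The graph is a toroidal grid, so
paths lift to $\Z^2$ without any subdivision. The resulting function $h$
satisfies (U), with period $m$ in the rows and $n$ in the columns, but
it need not be symmetric.

We therefore define $a$ and $b$ twice, once for the ladders with
horizontal rungs and once for those with vertical rungs. Cut a
descending walk at these four heights, discarding points that attain one
of them. This loses $O(1)$ turns and leaves at most five pieces. Each
piece has a type $Q$, $R$, or $S$ for each of the two families of
ladders. Up to exchanging the coordinates there are three cases.
\begin{itemize}
\item The types agree. Then the proof of Lemma~\ref{lem:Q} or
  Lemma~\ref{lem:R} gives at most $2(m+n)$ turns.
\item The type is $R$ for horizontal rungs, and $Q$ or $S$ for vertical
  rungs. As in Lemma~\ref{lem:R}, the vector $w$ is constant, so all
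  vertical steps are equal. As in Lemma~\ref{lem:Q}, the piece stays
  within $n$ rows. So it has fewer than $n$ vertical steps and fewer
  than $2n$ turns.
\item The type is $Q$ for horizontal rungs and $S$ for vertical rungs.
  Let $z$ be a point of the piece. In some ladder of the first family
  every rung has an end lower than $z$, and in some ladder of the second
  family every rung has an end higher than $z$. The corners of the unit
  square where they cross are then alternately lower and higher than
  $z$. This gives a quadrangular face with two sinks, so the case does
  not occur.
\end{itemize}
Thus every directed path has $O(m+n)$ turns. The proof of
Theorem~\ref{thm:main} now applies, with the $m+n$ copies of the two
polygons as large 2-faces.

\subsection{A Tail Bound and a Lower Bound}

We return to the dual cyclic polytope. Each trial produces a turn with
conditional probability at least $\frac12$, and there are always fewer
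than $10n$ turns. So $\Pr[N\ge40n]$ is at most the probability of seeing
at most $10n$ heads in $40n$ tosses of a fair coin. By Hoeffding's
inequality \cite{Hoeffding63}, the probability of at most $k/2-s$ heads
in $k$ tosses is at most $\exp(-2s^2/k)$ for $s\ge0$. Hence
\[
  \Pr[T\ge41n]\le\exp(-5n).
\]

The linear order cannot be improved for any AUSO. When a path moves
along an edge, the one new label is next to an old label in $\Z/n\Z$.
Some label has cyclic distance at least $\lfloor n/8\rfloor$ from all
four labels of the global sink. A vertex with that label is at least
$\lfloor n/8\rfloor$ edges away from the sink.

\subsection{Conclusion}

The proof of Theorem~\ref{thm:main} uses the unique sink condition only
on $F_0,\ldots,F_{n-1}$, and never on the facets or the other 2-faces.
In any acyclic orientation in which these $n$ polygons have one sink
each, random edge stops at a sink after at most $21n$ expected steps. On
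the other hand, the proof relies on a family of $O(n)$ polygons of which
two cross at every vertex, as in a grid. It does not give a bound for
simple 4-polytopes in general.

\end{document}
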